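# The Reduced-Form Pricing Function Need Not Exist in the Logit with Normal Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Control function estimators of demand assume that equilibrium prices are an invertible function of the omitted product attributes. We show that this can fail in the random coefficients logit with single-product Bertrand firms, known constant marginal costs, a common price coefficient and independent normal tastes. With two random coefficients, there is a three-firm market in which every price vector in an open set is the unique equilibrium for two different vectors of omitted attributes. There is also an open set of twenty-firm markets with multiple equilibria. With three random coefficients and enough firms, the equilibrium relation between selected attributes and selected prices can approximate any compact relation between unit cubes that contains the graph of a continuous function, and computing an approximate equilibrium is PPAD-hard. In these markets, taste heterogeneity is large relative to the logit error. An invertible pricing function does exist, for any taste distribution, if every consumer type buys with probability below one third when prices equal costs.

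## 1 Introduction

Firms know things about their products that the econometrician does not, and they set prices accordingly. Berry, Levinsohn and Pakes (1995) recover the omitted attributes by inverting market shares, which must be measured accurately. Petrin and Train (2010) recover them from prices. Their control function approach suits individual data and noisy shares, and Bajari, Fox, Kim and Ryan (2009, section 2.8.1) propose it as the companion to their nonparametric estimator. Those authors point out that it needs a reduced-form pricing equation from which the omitted attributes can be inferred, and that the existence of such an equation is an open question. This paper answers the question in the negative, for the taste distribution most used in applied work.

Two elementary cases suggest the opposite answer. In the logit without random coefficients, a single-product firm with share $s_j$ charges the markup $1/(\alpha(1-s_j))$, where $\alpha$ is the price coefficient. Markups reveal shares, and shares reveal the omitted attributes. For a monopolist facing normal tastes, demand is log-concave, so the optimal price is unique and rises with quality. With many firms and normal tastes, each firm still faces log-concave demand. One might therefore expect equilibrium to be unique and prices to be invertible.

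We prove that neither property holds in general. With two normal coefficients, prices can fail to reveal the omitted attributes even where equilibrium is unique (Theorem 3.1), and equilibrium can be robustly non-unique (Theorem 4.1). With three normal coefficients and enough firms, equilibrium places almost no restriction on the relation between a selected group of attributes and a selected group of prices (Theorem 4.2). Solving for equilibrium prices, as a counterfactual requires, is then as hard in the worst case as finding a Brouwer fixed point (Theorem 4.3).

The main idea is that two small firms, placed between two large firms in characteristic space, act as a one-way amplifier. A price cut by the first large firm causes a price increase of any desired multiple by the second, and almost nothing is transmitted back. Such amplifiers can be wired into arbitrary circuits.

Our markets are constructed, and we make no claim that typical estimated markets resemble them. Their taste heterogeneity is large relative to the logit error, as in the pure characteristics limit of Berry and Pakes (2007), and many firms in section 4 have small shares. They show that normality cannot justify the reduced form by itself. Proposition 2.1 gives a further condition that does.

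Caplin and Nalebuff (1991) prove that equilibrium exists under log-concave tastes, and obtain uniqueness in special cases. Uniqueness is also known for independent log-concave valuations (Quint 2014), for multiproduct firms in the plain logit (Nocke and Schutz 2018), and for mixed logits with bounded shares (Aksoy-Pierson, Allon and Federgruen 2013). Without idiosyncratic errors, kinks in demand can produce a continuum of equilibria (Mérel and Sexton 2010). We use the same kinks, which go back to Salop (1979). To our knowledge, uniqueness in the logit with normal coefficients has remained open.

Blundell and Matzkin (2014) show that control functions restrict a simultaneous system. Berry and Haile (2021) stress that each price depends on all demand and cost shocks. Our failure of inversion needs no cost shocks and allows any function of all prices. Theorem 4.2 is an approximate, oligopoly counterpart to Mas-Colell's (1977) theorem on the equilibrium sets of exchange economies. The idea of simulating circuits by games is taken from Daskalakis, Goldberg and Papadimitriou (2009).

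Section 2 presents the model and the sufficient condition. Section 3 treats inversion. Section 4 treats the set of equilibria and its computation. All proofs are in the appendices.

## 2 The Model

### 2.1 General Notation

Firm $j=1,\dots,J$ sells one product, with characteristics $x_j\in\mathbb R^K$, omitted attribute $\xi_j$ and marginal cost $c_j$, at a price $p_j\ge c_j$. A consumer with tastes $\beta\sim F$ gets utility $\alpha v_j+\epsilon_j$, where

$$v_j=\xi_j-p_j+x_j'\beta .$$

The outside good has $v_0=0$. The errors $\epsilon_0,\dots,\epsilon_J$ are i.i.d. Type I extreme value and independent of $\beta$. The price coefficient $\alpha>0$ is common to all consumers, and we write $\nu=1/\alpha$. Choice probabilities and market shares are

$$g_j(\beta)=\frac{\exp(\alpha v_j)}{\sum_{k=0}^J\exp(\alpha v_k)},\qquad s_j=E[g_j].$$

An equilibrium is a price vector at which each $p_j$ maximizes $(p_j-c_j)s_j$. The first-order condition is

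$$p_j-c_j=m_j(\xi-p),\qquad m_j=\nu\,\frac{E[g_j]}{E[g_j(1-g_j)]}. \tag{1}$$

Fix $(\alpha,F,x,c)$. We say that *the reduced form exists* on a set $\Xi$ if each $\xi\in\Xi$ has a unique equilibrium $p(\xi)$ and the map $\xi\mapsto p(\xi)$ is one-to-one on $\Xi$.

Throughout, $\Lambda(v)=e^v/(1+e^v)$ and $v_+=\max\{v,0\}$.

### 2.2 The Normal Model

A *normal market* has $F=N(0,I_K)$. Other means and variances can be absorbed into $\xi$ and $x$. The following lemma is essentially due to Caplin and Nalebuff (1991).

**Lemma 2.1** *In a normal market, $s_j$ is log-concave in $p_j$. Each firm has a unique best response, characterized by (1). Profit increases strictly below the best response and decreases strictly above it. The best response is bounded in the rivals' prices, and is continuous in those prices and in $(\alpha,x,\xi,c)$. An equilibrium exists.*

Each firm's problem is thus well behaved. The failures below come from the interaction between firms.

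### 2.3 A Sufficient Condition

**Proposition 2.1** *Let $F$ be any distribution. Let $\Xi$ be the set of $\xi$ such that, at $p=c$, we have $\sum_{j\ge1}g_j(\beta)<1/3$ for $F$-almost every $\beta$. Then the reduced form exists on $\Xi$.*

The uniqueness part is in the spirit of Aksoy-Pierson, Allon and Federgruen (2013); our addition is invertibility. The condition can be checked type by type on a finite grid. It fails under normal tastes unless every $x_j$ is zero.

## 3 Inferring the Omitted Attributes from Prices

**Theorem 3.1** *Let $J=3$, $K=2$, $\alpha=1$ and $F=N(0,I_2)$. There are characteristics $x_1,x_2,x_3$ with the following property. For every $c$, there are a nonempty open set $\mathcal P$ of price vectors and diffeomorphisms $\xi'$, $\xi''$ from $\mathcal P$ onto disjoint open sets such that, for each $p\in\mathcal P$:*

- *$p$ is the unique equilibrium at $\xi'(p)$ and the unique equilibrium at $\xi''(p)$;*
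- *the market shares in the two cases differ.*

In the example, products 1 and 2 are close substitutes. Their markups depend on how dispersed tastes are among the consumers who buy one of the two. Improving both products draws customers from the outside good. Because product 3 has removed part of the population, this first lowers the dispersion and then raises it. Two different quality levels therefore support the same prices. The change in the composition of customers is related to the price-increasing competition of Chen and Riordan (2008).

### 3.1 Comments on Control Functions

Suppose that, given $c$, the vector $\xi$ has a positive density on $\mathbb R^3$. Each of the two sets in Theorem 3.1 then induces a positive density of prices on $\mathcal P$. Hence neither $\xi$ nor the vector of shares is almost surely a function of $(p,c)$, whatever equilibrium is selected elsewhere.

No first stage, however flexible, can therefore recover $\xi$ from prices and costs in this market. Knowing $F$ and $\alpha$ does not help. Nor can one remove measurement error from shares by regressing them on prices and costs, since the regression averages over different true shares.

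## 4 The Set of Equilibria

We next ask whether prices are a function of $\xi$ at all.

**Theorem 4.1** *There is a normal market with $K=2$ and $J=20$ that has two equilibria, with one firm's markup below $0.01$ in the first and above $1$ in the second. The same is true for all $(\alpha,x,\xi,c)$ in a neighborhood of that market.*

A third random coefficient permits much more.

**Theorem 4.2**

- *Let $d_1\ge0$, $d_2\ge1$ and $\varepsilon>0$.*
- *Let $\Gamma\subset[0,1]^{d_1}\times[0,1]^{d_2}$ be compact.*
- *Let $\Gamma$ contain the graph of some continuous function from $[0,1]^{d_1}$ to $[0,1]^{d_2}$.*

*Then there are a normal market with $K=3$ and zero marginal costs, and a vector $\xi^0$, such that*

$$\left\{(z,p_{d_1+1},\dots,p_{d_1+d_2}) : z\in[0,1]^{d_1},\ p\text{ is an equilibrium at }\xi^0+(z,0,\dots,0)\right\}$$

*is within Hausdorff distance $\varepsilon$ of $\Gamma$.*

The number of firms, their characteristics and $\alpha$ depend on $\Gamma$ and $\varepsilon$. The theorem describes all equilibria of the market. Taking $d_1=0$, any nonempty compact subset of the cube is approximately the set of equilibrium prices of the selected firms. Taking $\Gamma$ to be a graph, those prices can follow any continuous function of the selected rivals' attributes. Markups depend only on $\xi-c$, so the same holds for the response to rivals' costs.

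### 4.1 Computing an Equilibrium

PPAD is the complexity class for which finding approximate Brouwer fixed points and Nash equilibria are complete problems.

**Theorem 4.3** *The following problem is PPAD-hard: given a normal market with $K=3$, any number of firms and rational $(\alpha,x,\xi,c)$, find prices such that each is within $1/\alpha$ of the best response to the others.*

Shares are only three-dimensional integrals here, so the difficulty is not one of numerical integration.

### 4.2 Markets that Solve Networks of Equations

The three theorems rest on one construction.

A *network* is a directed graph on nodes $1,\dots,n$, with $n\ge2$, no loops, and at most one arc between any two nodes, together with functions

$$N_i(y)=\min\Big\{b_i,\ \min_{k\to i}\,(b_{ik}-a_{ik}y_k)\Big\},\qquad a_{ik}>0. \tag{2}$$

We call $b_i$ the cap of node $i$. We will build a market whose equilibria approximately solve $y=N(y)$.

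A *layout* consists of points $\gamma_0=0,\gamma_1,\dots,\gamma_n\in\mathbb R^K$, no three collinear, and numbers $h_0=0,h_1,\dots,h_n$. Put $W_i=h_i+\gamma_i'\beta$, and let $P_i$ be the probability that $W_i$ is the largest. Let $f_{ik}$ be the density of $W_i-W_k$ restricted to the event that $W_i$ and $W_k$ are the two largest, and put $\kappa_{ik}=f_{ik}(0)$. We require $P_i>0$ and $\kappa_{i0}>0$ for all $i\ge1$, and $\kappa_{ik}>0$ for every arc.

Let $L\ge2$ be an upper bound on:

- $n$ and all of $|b_i|$, $|b_{ik}|$, $a_{ik}$, $1/a_{ik}$, $|\gamma_i|$ and $|h_i|$;
- the reciprocals of the $P_i$ and $\kappa_{ik}$ just required to be positive;
- the reciprocal of the distance from each $\gamma_j$ to any line through two others.

From now on, $O(\cdot)$ in this construction hides a fixed power of $L$. For a small $u>0$, set

$$\tau=u^2,\quad \nu=u^5,\quad T=u^{-7},\quad D=5L^2,\quad \vartheta=\frac1{4L^2},\quad \lambda_{ik}=\frac1{1+2a_{ik}}.$$

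A product with *weights* $t$ on node $i$ and $1-t$ on node $k$, and with *quality* $q$, has zero cost and

$$x=T\big(t\gamma_i+(1-t)\gamma_k\big),\qquad \xi=q+T\big(th_i+(1-t)h_k\big).$$

Its *offer* is $y=q-p$, so that $y\le q$ and $v=y+T(tW_i+(1-t)W_k)$. The market contains the following products.

| Product | Weights | Quality |
|---|---|---|
| Leader of node $i\ge1$ | $1$ on $i$ | $M_i$ |
| Copy $i'$ of that leader | $1$ on $i$ | $-D$ |
| Guard of node $i\ge1$ | $1-\tau$ on $i$, rest on $0$ | $b_i$ |
| Follower of arc $k\to i$ | $u$ on $i$, rest on $k$ | $2D$ |
| Guard of arc $k\to i$ | $u+(1-u)\lambda_{ik}$ on $i$, rest on $k$ | $\lambda_{ik}b_{ik}+(1-\lambda_{ik})D$ |

The outside good serves as the leader of node $0$, with offer $0$. The number $M_i$ is any number within $1$ of $TP_i/(S_i-\vartheta)$, where

$$S_i=\frac{\kappa_{i0}}{\tau}+\sum_{k\to i}\frac{\kappa_{ik}}{(1-u)(1-\lambda_{ik})}+\sum_{i\to k}\frac{\kappa_{ik}}u+\sum_{\text{other }k\ge1}\kappa_{ik}. \tag{3}$$

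Thus $M_i=O(u^{-5})$ and $1/M_i=O(u^5)$. We write $y_i$ for the offer of leader $i$. A firm is *nearly optimizing* if its price is within $\nu$ of its best response.

**Lemma 4.1** *There is an absolute constant $C_0$ such that the following holds for $u\le L^{-C_0}$. Suppose that every firm is nearly optimizing, except possibly some leaders whose offers lie in $[-D,2L]$. Then, for every $i\ge1$, the best-response offer of leader $i$ is*

$$y_i^*=\min\Big\{N_i(y),\ \tfrac12\big(y_i+N_i(y)\big)\Big\}+O(\sqrt u), \tag{4}$$

*and the guard of node $i$ charges $(b_i-y_i)_+/2+O(u)$. In particular, $y_i=N_i(y)+O(\sqrt u)$ for each nearly optimizing leader.*

The economics is as follows. Along the arc $k\to i$, the products appear in the order leader $k$, follower, guard, leader $i$. The follower closely resembles leader $k$ and matches half of any price change by that leader. Leader $i$ cuts its price until it has just driven out one of its guards, because its demand is less elastic beyond that point. If the guard is close to the follower, a small change in the follower's price moves that point a long way. Leader $k$ always competes with the follower at the same margin, so its incentives are nearly unaffected.

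## 5 Conclusion

Normal tastes guarantee that single-product firms with a common price coefficient have an equilibrium. They guarantee neither that it is unique nor that it reveals the omitted attributes. With three random coefficients, the equilibrium relation among selected products can be nearly arbitrary. A control function therefore needs restrictions beyond normality, or a condition such as that of Proposition 2.1. We have not settled the case of a single normal coefficient, or the case of two firms.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

Prékopa's (1973) theorem states that integrating a jointly log-concave function over some of its arguments gives a log-concave function. The product of $g_j$ and the normal density is log-concave in $(p_j,\beta)$. So $s_j$ is log-concave in $p_j$, and log profit is strictly concave on $p_j>c_j$.

Profit is at most $(p_j-c_j)E[e^{\alpha v_j}]$, which tends to zero as $p_j\to\infty$ and does not involve the rivals. Profit at $p_j=c_j+1$ is at least its positive value when all rivals price at cost. Best responses therefore exist, are unique, and are bounded, locally uniformly in the primitives. The maximum theorem gives continuity, and Brouwer's theorem gives an equilibrium. ∎

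### A.2 Proof of Proposition 2.1

For $\xi\in\Xi$ and $p\ge c$, the vector $\delta=\xi-p$ lies in the convex set

$$\mathcal D=\Big\{\delta:\ \textstyle\sum_{j\ge1}\exp\big(\alpha(\delta_j+x_j'\beta)\big)<1/2\ \text{ for $F$-almost every }\beta\Big\}.$$

Write $m_j=\nu/(1-\rho_j)$, where $\rho_j=E[g_j^2]/E[g_j]$. For a direction $d\ne0$, put $\bar d(\beta)=\sum_{k\ge1}g_kd_k$. On $\mathcal D$ we have $|\bar d|<|d|_\infty/3$. The derivative of $\log\rho_j$ in direction $d$ is

$$\alpha\left(d_j-2\frac{E[g_j^2\bar d]}{E[g_j^2]}+\frac{E[g_j\bar d]}{E[g_j]}\right).$$

This has the strict sign of $d_j$ whenever $|d_j|=|d|_\infty$. Integrating along segments shows that both $m(\delta)$ and $\delta+m(\delta)$ are one-to-one on $\mathcal D$.

It also shows that $m_j$ increases in $\delta_j$, so (1) characterizes best responses. Since $\nu<m_j<3\nu/2$, Brouwer's theorem gives a solution of (1). Any solution satisfies $\delta+m(\delta)=\xi-c$, so it is unique. Finally, $p-c=m(\delta)$ determines $\delta$, and hence $\xi=\delta+p$. ∎

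## B Proof of Non-Invertibility: Theorem 3.1

Write $\beta=(Y,Z)$ and take

$$x_1=(\lambda,\mu),\qquad x_2=(\lambda,0),\qquad x_3=-\lambda^2(1,1).$$

We will fix a small $\mu>0$ and then a large $\lambda$. Parameterize $\delta=\xi-p$ by $w=(a,t,d)$, where $\delta_3=\lambda^2a$, $\delta_2=-\lambda t$ and $\delta_1=\delta_2+d$. Then

$$v_1=\lambda(Y-t)+d+\mu Z,\qquad v_2=\lambda(Y-t),\qquad v_3=\lambda^2(a-Y-Z).$$

By Lemma 2.1, the prices $p=c+m(\delta)$ form an equilibrium when $q:=\xi-c$ equals $\delta+m(\delta)$, and every equilibrium has this form.

**Step 1: the limit as $\lambda\to\infty$.** Let $R=\{Y+Z>a,\ Y>t\}$ and $G=\Lambda(d+\mu Z)$. The shares converge to

$$s_1=E[G1_R],\qquad s_2=E[(1-G)1_R],\qquad s_3=\Phi(a/\sqrt2).$$

The convergence is locally uniform in $w$, together with all derivatives. To see this, substitute $Y=Y'+t$ and $Z=Z'+a-t$. Then $w$ enters only through the normal density and through the term $d+\mu(a-t)$ in $v_1$. The logit probabilities have bounded derivatives in that term, so dominated convergence applies.

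The markups are

$$m_1=\frac{s_1}{\partial_ds_1},\qquad m_2=\frac{s_2}{-\partial_ds_2-\lambda^{-1}\partial_ts_2},\qquad \frac{m_3}{\lambda^2}=\frac{s_3}{\partial_as_3}.$$

Hence $\mathcal M_\lambda=(m_1,m_2,m_3/\lambda^2)$ converges in $C^1$ on compact sets to

$$\mathcal M=\left(\frac{\bar G}{\bar G(1-\bar G)-V},\ \frac{1-\bar G}{\bar G(1-\bar G)-V},\ \eta(a)\right).$$

Here $\bar G=E[G\mid R]$, $V=\operatorname{Var}(G\mid R)$, and $\eta(a)=\sqrt2\,\Phi(a/\sqrt2)/\Phi'(a/\sqrt2)$, which has a positive derivative. The first two coordinates of $\mathcal M$ are a smooth function of $(\bar G,V)$ with a smooth inverse.

**Step 2: the limit is not one-to-one.** Fix $a=0$ and let $\sigma^2(t)=\operatorname{Var}(Z\mid R)$. As $t\to-\infty$, the set $R$ becomes a half-plane and $\sigma^2(t)\to1-1/\pi$. As $t\to\infty$, $\sigma^2(t)\to1$. At $t=0$, the set $R$ is the sector of polar angles between $-\pi/4$ and $\pi/2$. Polar coordinates give

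$$E[Z\mid R]^2=\frac4{9\pi},\qquad E[Z^2\mid R]=1-\frac2{3\pi},\qquad \sigma^2(0)=1-\frac{10}{9\pi}.$$

This is below both limits. Choose $t_-<0<t_+$ with $\sigma^2(t_\pm)>\sigma^2(0)$.

Since $\partial_d\bar G>0$, the equation $\bar G=1/2$ defines a smooth function $d(t)$. Let $\psi(t)$ be the value of $V$ at $(0,t,d(t))$. For fixed $t$, as $\mu\to0$, we have $d(t)=O(\mu)$ and

$$\psi(t)=\mu^2\sigma^2(t)/16+O(\mu^4).$$

Fix $\mu$ so that $\psi(t_\pm)>\psi(0)$. By Sard's theorem and the intermediate value theorem, there are $t'<0<t''$ at which $\psi$ has the same value and a nonzero derivative.

Let $w'$ and $w''$ be the corresponding points. Then $\mathcal M(w')=\mathcal M(w'')$. The Jacobian of $(\eta,\bar G,V)$ has determinant $\pm\eta'(0)\,\partial_d\bar G\,\psi'\ne0$ at both points, so $\mathcal M$ is nonsingular there.

By $C^1$ convergence and the inverse function theorem, for large $\lambda$ the map $\mathcal M_\lambda$ sends small disjoint neighborhoods of $w'$ and $w''$ diffeomorphically onto the same open ball. This ball defines $\mathcal P$. Shares differ between the two neighborhoods, because the limit of $s_1+s_2$ is $\Pr(R)$, which strictly decreases in $t$.

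**Step 3: uniqueness on compact sets.** Express $q=\delta+m(\delta)$ in rescaled form as

$$\mathcal Q_\lambda(w)=(q_3/\lambda^2,\ -q_2/\lambda,\ q_1-q_2).$$

This converges in $C^1$ on compact sets to

$$\mathcal Q(w)=\big(a+\eta(a),\ t,\ d+\mathcal M_1-\mathcal M_2\big).$$

The limiting $s_1$ and $s_2$ are log-concave in $d$ by Prékopa's theorem. So $\mathcal M_1$ is nondecreasing in $d$ and $\mathcal M_2$ is nonincreasing. Thus $\mathcal Q$ is one-to-one, with a nonsingular triangular Jacobian. On any given compact set, $\mathcal Q_\lambda$ is therefore one-to-one and nonsingular for large $\lambda$. This yields the diffeomorphisms $\xi'$ and $\xi''$.

**Step 4: there are no other equilibria.** It remains to show that bounded $\mathcal Q_\lambda(w)$ implies bounded $w$. Let $C$ denote constants independent of $\lambda$. Suppose that $|q_3|\le C\lambda^2$, $|q_2|\le C\lambda$ and $|q_1-q_2|\le C$, and recall that $\delta\le q$.

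With the markup $\lambda^2$, firm 3 wins almost all consumers in a fixed unit ball on which $Y+Z$ is sufficiently negative. Its equilibrium profit is therefore at least $\lambda^2/C$. Its share is at most $E[e^{v_3/\lambda^2}]\le Ce^{-m_3/\lambda^2}$. Hence $m_3\le C\lambda^2$, and $a$ is bounded.

Label firms 1 and 2 as $j$ and $k$, with $\delta_j\ge\delta_k$. If $m_j>\lambda$, firm $j$ could lower its markup to $\lambda$. It would then win a fixed fraction of the consumers in a unit ball centered at $(C,0)$, for $C$ large, and earn at least $\lambda/C$. Its equilibrium share is at most $E[e^{v_j/\lambda}]\le Ce^{-m_j/\lambda}$. So in every case $m_j\le C\lambda$, and $\delta_j/\lambda$ is bounded.

By log-concavity, $m_k$ is at most its value when $\delta_k$ is raised to $\delta_j$. At that point $d=0$ and $(a,t)$ is bounded, so $m_k\le C$ by Step 1. Then $\delta_j\ge\delta_k\ge q_k-C\ge q_j-C$, which gives $m_j\le C$. Hence $t$ and $d$ are bounded. ∎

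## C Proofs for the Set of Equilibria

We first approximate the shares in the market of section 4.2.

For two nodes $i$ and $k$, their *segment* consists of the products, other than copies, with all their weight on $i$ and $k$. Let $t_j$ be the weight of product $j$ on $i$. For a guard or follower $j$, let $\ell_j$ be the length of the interval of $w\in\mathbb R$ on which $y_j+t_jw$ is the largest on the segment. Leader $i$ is the largest when $w$ exceeds

$$w_{ik}=\max_{j\ne i}\frac{y_j-y_i}{1-t_j},$$

where the maximum is over the segment.

**Lemma C.1** *If all leaders' offers lie in $[-D,3L]$, then for each guard or follower $j$ on the segment of $i$ and $k$, and for each leader $i\ge1$,*

$$Ts_j=\kappa_{ik}\ell_j+O(u^3),\qquad T(s_i+s_{i'})=TP_i-\sum_{k\ne i}\kappa_{ik}w_{ik}+O(u^3).$$

**Proof.** Condition on the logit errors and replace each $y_j$ by $y_j+\nu\epsilon_j$. Merge each leader with its copy by taking the larger of their two perturbed offers. Since $y_{i'}\le-D\le y_i$, every offer moves by at most $\nu\max_j|\epsilon_j|$. We discard the event that this exceeds $1$, which has probability $O(e^{-1/\nu})$. No perturbed offer then exceeds that of any leader by more than $3D+2$.

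Let $H=(3D+3)/\tau$. For distinct $i,j,k$, the pair $(W_i-W_k,W_j-W_k)$ has a density bounded by $L^2$. So, except with probability $O(H^2/T^2)$, the third largest $TW_j$ is more than $H$ below the largest.

On that event, let $i$ and $k$ be the top two nodes. A product off their segment puts weight at least $\tau$ on a third node, so it loses to the leader of the top node. The chosen product is therefore the one on the segment that maximizes $y_j+t_jw$ at $w=T(W_i-W_k)$. All switching points lie in $[-H,H]$.

The function $f_{ik}$ is Lipschitz with constant $O(1)$. Indeed, $f_{ik}(e)$ is the normal density of $W_i-W_k$ at $e$, times the conditional probability that $W_j-W_k<\min\{e,0\}$ for all other $j$. Conditionally, these differences have means that are affine in $e$ with slopes $O(1)$, a fixed covariance matrix, and standard deviations at least $1/L$.

The restricted density of $w$ on $[-H,H]$ is thus $\kappa_{ik}/T+O(H/T^2)$. Note also that $W_i$ is the largest exactly when $w>0$. This gives both formulas at the perturbed offers, with error $O(H^2/T)=O(u^3)$.

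Distinct weights on a segment differ by at least $\tau$. So $\ell_j$ and $w_{ik}$ are Lipschitz in the offers with constant $4/\tau$. Averaging over the errors adds $O(\nu/\tau)=O(u^3)$. ∎

### C.1 Proof of Lemma 4.1

We repeatedly use a consequence of Lemma 2.1: if profit at an offer $y^\circ$ exceeds profit at both $y^\circ-e$ and $y^\circ+e$, then the best response is within $e$ of $y^\circ$.

**Step 1: products that lie between two others.** Suppose the weights of product $j$ are the average, with coefficients $\lambda$ and $1-\lambda$, of those of products $k$ and $l$. We allow $k=l$. Put $r=\lambda y_k+(1-\lambda)y_l$. Then

$$g_j=e^{(y_j-r)/\nu}g_k^\lambda g_l^{1-\lambda}\le e^{(y_j-r)/\nu}. \tag{5}$$

At the best response, either $y_j>r-\nu$, or $g_j\le1/e$ for all $\beta$. In the second case, (1) bounds the price by $2\nu$. Hence the best-response offer satisfies

$$y_j^*\ge\min\{q_j,r\}-2\nu. \tag{6}$$

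**Step 2: all leaders' offers lie in $[-D,3L]$.** Only nearly optimizing leaders need an argument.

Suppose $y_i^*\le y_{i'}+5\nu$. Then at the best response $g_i\le\Lambda(5)$ for all $\beta$, so the price is at most $150\nu$ by (1). But that price is $M_i-y_i^*\ge M_i$, a contradiction. Thus $y_i\ge y_{i'}+4\nu$. Applying (6) to the copy gives $y_{i'}\ge\min\{-D,y_i\}-3\nu$. Together these imply $y_i>-D$.

For the upper bound, evaluate leader $i$'s demand at the offer $2L$, against arbitrary nonnegative rival prices. The event that $W_i$ exceeds every other $W_k$ by $u$ has probability $P_i-O(u)$. On it, $v_i\ge v_j+1$ for every $j\ne i$:

- against another leader, the taste advantage is at least $Tu=u^{-6}$, while $y_j\le O(u^{-5})$;
- against its own copy, the offer is higher by at least $D$;
- against any other product, the taste advantage is at least $Tu\tau=u^{-4}$, while $y_j\le2D$.

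So $s_i\ge P_i-O(u)$.

Next, $\partial s_i/\partial y_i=\sum_{j\ne i}E[g_ig_j]/\nu$, where the sum includes the outside good. By (5), the copy and the guard of node $i$ each have $g_j\le e^{-1/\nu}$. Every other $j$ has $|x_i-x_j|\ge Tu/L$, so $v_i-v_j$ has a density bounded by $L/(Tu)$. Since $g_ig_j\le\Lambda'((v_i-v_j)/\nu)$ and $\Lambda'$ integrates to one, each such term is at most $L/(Tu)$.

The derivative of profit in the offer is therefore at most

$$-P_i+O(u)+M_i\,O\big(1/(Tu)\big)=-P_i+O(u)<0.$$

Hence $y_i^*<2L$ and $y_i\le3L$. Lemma C.1 now applies.

**Step 3: followers.** Consider the follower $f$ of arc $k\to i$, at a trial offer $y\in[0,2D]$. Its interval has left endpoint $(y_k-y)/u$. With $l$ denoting the guard of the arc, the right endpoint is

$$\min\left\{\frac{y-y_l}{(1-u)\lambda_{ik}},\ \frac{y-y_i}{1-u}\right\}=O(1).$$

Its profit, multiplied by $uT/\kappa_{ik}$, is thus $(2D-y)(y-y_k)_++O(u)$. Comparing the peak of this quadratic with points at distance $O(\sqrt u)$ gives

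$$y_f=D+y_k/2+O(\sqrt u). \tag{7}$$

In particular, $y_f\ge D/2-1\ge3L+1$.

**Step 4: guards.** For the guard $l$ of arc $k\to i$, put

$$\lambda=\lambda_{ik},\qquad r=\lambda y_i+(1-\lambda)y_f,\qquad \theta_l=b_{ik}-a_{ik}y_k.$$

For the guard $l$ of node $i$, put $\lambda=1-\tau$, $r=\lambda y_i$ and $\theta_l=b_i$. By (7) and the identity $(1-\lambda_{ik})/2=\lambda_{ik}a_{ik}$, in both cases

$$(q_l-r)/\lambda=\theta_l-y_i+O(\sqrt u). \tag{8}$$

Consider a trial offer $y=O(1)$. For an arc guard, the follower rather than leader $k$ determines the left endpoint of the interval, because $y_f\ge y_k+1$ and $u$ is small. Subtracting endpoints gives

$$\ell_l=\frac{(y-r)_+}{(1-u)\lambda(1-\lambda)}.$$

For a node guard, the same formula holds without the factor $1-u$. In both cases, profit is proportional to $(q_l-y)\,[(y-r)_++O(u^3)]$.

If $q_l-r\ge4u$, we compare the offer $(q_l+r)/2$ with the points at distance $u$. If $q_l-r<4u$, we use (6). Either way,

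$$p_l=(q_l-r)_+/2+O(u). \tag{9}$$

For a node guard, $q_l-r=b_i-y_i+O(\tau)$, which proves the claim about its price.

**Step 5: leaders.** Let leader $i$ try an offer $y\in[-D+1,3L]$, with all other offers fixed. Its copy then has share $O(e^{-1/\nu})$. Since followers' offers exceed $3L$ by at least $1$, the switching points are

$$w_{ik}(y)=\begin{cases}
\max\{-y,\ (y_l-y)/\tau\} & k=0,\\[2pt]
\max\left\{\dfrac{y_f-y}{1-u},\ \dfrac{y_l-y}{(1-u)(1-\lambda_{ik})}\right\} & k\to i,\\[8pt]
(y_f-y)/u & i\to k,\\[2pt]
y_k-y & \text{otherwise.}
\end{cases}$$

Here $f$ and $l$ are the follower and guard on the segment in question.

In the first two cases, the guard's term is the larger one exactly when $y<\hat y_l$, where $\hat y_l=y_i+(y_l-r)/\lambda$. By (8) and (9),

$$\hat y_l=\theta_l-\tfrac12(\theta_l-y_i)_++O(\sqrt u)=\min\{\theta_l,\tfrac12(\theta_l+y_i)\}+O(\sqrt u).$$

Let $y^\circ$ be the smallest of these $\hat y_l$. The smallest $\theta_l$ is $N_i$, evaluated at the actual offers, so $y^\circ$ equals the right side of (4). Because $-L-3L^2\le N_i\le L$ and $y_i\ge-D$, the points $y^\circ\pm u$ lie in $[-D+1,3L]$.

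We have $TP_i/M_i=S_i-\vartheta+O(u^3)$ and $w_{ik}/M_i=O(u^3)$. Lemma C.1 therefore gives

$$\frac T{M_i}(M_i-y)\,s_i=TP_i-(S_i-\vartheta)y-\sum_{k\ne i}\kappa_{ik}w_{ik}(y)+O(u^3).$$

Apart from the error term, the right side is concave and piecewise linear in $y$. By (3), its slope to the left of $y^\circ$ is $\vartheta$. At $y^\circ$, the slope falls by at least $\kappa_{i0}(1/\tau-1)$ or at least $\kappa_{ik}/(2a_{ik})$, depending on which guard is driven out. Both are at least $2\vartheta$.

So the value at $y^\circ$ exceeds the values at $y^\circ\pm u$ by at least $\vartheta u-O(u^3)>0$. This proves (4). The last claim of the lemma follows because $|\min\{e,e/2\}|\ge|e|/2$ for $e=N_i-y_i$. ∎

### C.2 Locating Equilibria

Fix a node $i$ and a closed interval $I\subset[-D,2L]$. Replace the best-response offer of leader $i$ by its projection onto $I$. By Lemma 2.1 and Brouwer's theorem, the modified best-response map has a fixed point. We call it an *$I$-restricted equilibrium*. Lemma 4.1 applies to it.

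Suppose that at this point $N_i(y)$ lies inside $I$, at a distance from its endpoints that is bounded away from zero as $u\to0$. If $y_i$ were an endpoint, (4) would place $y_i^*$ strictly on the inward side of $y_i$, so its projection could not equal $y_i$. Hence $y_i$ is interior, $y_i=y_i^*$, and the point is an equilibrium.

### C.3 Proof of Theorem 4.1

Take $\gamma_1,\dots,\gamma_4$ close to $(1,0),(0,1),(-1,0),(0,-1)$, with no three of $\gamma_0,\dots,\gamma_4$ collinear. Let $h_i=-|\gamma_i|^2/2$. Then $W_i$ is the largest when $\gamma_i$ is the point nearest to $\beta$. The central cell shares an edge with each outer cell, and consecutive outer cells share an edge. This is therefore a layout for the cycle $1\to2\to3\to4\to1$.

Let $N_i(y)=\min\{1,-2y_{i-1}\}$, with node 4 preceding node 1. The market has $4\cdot3+4\cdot2=20$ firms.

Restrict $y_1$ to $[1/2,3/2]$. Up to $O(\sqrt u)$, we get $y_2\le-1$, $y_3=1$, $y_4=-2$ and $N_1=1$. Restricting $y_1$ to $[-5/2,-3/2]$ gives $y_2=1$, $y_3=-2$, $y_4=1$ and $N_1=-2$.

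By section C.2, both restricted equilibria are equilibria when $u$ is small. The guard of node 1 charges $O(\sqrt u)$ in the first and $3/2+O(\sqrt u)$ in the second.

Now fix $u$ and perturb the primitives, keeping the two intervals for leader 1's price. As the perturbation vanishes, every limit point of restricted equilibria is a restricted equilibrium of the original market, by Lemma 2.1. All of those are interior and satisfy the stated strict inequalities. The same therefore holds for small perturbations. ∎

### C.4 A Layout for Every Network

The following layout, with $K=3$, uses the neighborliness of the moment curve (Gale 1963). Put

$$t_i=i/n,\qquad \gamma_i=(t_i,t_i^2,t_i^3),\qquad h_i=-t_i^4.$$

Then $W_i$ is the value at $t_i$ of the polynomial $\beta_1t+\beta_2t^2+\beta_3t^3-t^4$.

For any $i\ne k$, there is a $\beta^*$ with $|\beta^*|<9$ for which this polynomial equals a constant minus $(t-t_i)^2(t-t_k)^2$. At $\beta^*$, nodes $i$ and $k$ tie and lead all others by at least $n^{-4}$. They remain the top two on the ball of radius $n^{-4}/2$ around $\beta^*$. Hence $\kappa_{ik}$ and $P_i$ are at least constant multiples of $n^{-8}$ and $n^{-12}$.

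In the first two coordinates, any three of the points form a triangle with area at least $n^{-3}/2$ and sides at most $\sqrt2$. All the constants of the layout are thus bounded by a power of $n$.

### C.5 Proof of Theorem 4.2

Call a finite combination of maxima and minima of affine functions of single variables an *expression*.

On a box of inputs, an acyclic network can compute any expression. With its cap set high enough, one node computes any decreasing affine function of another, and two nodes in succession compute any increasing one. A node without incoming arcs computes a constant. A node also computes $\min_k(-y_k)$, which with negations gives minima and maxima. Each $N_i$ is Lipschitz, so errors of order $\sqrt u$ in the equations produce errors of that order in the output.

Expressions approximate any continuous function $G$ uniformly on a box. It suffices to take $\max_r\{G(w^r)-A|w-w^r|_\infty\}$, with $A$ large and $\{w^r\}$ a fine grid.

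Let $\varphi$ be the continuous function whose graph lies in $\Gamma$. Let $(z^r,\pi^r)$, $r=1,\dots,R$, be an $\varepsilon$-net of $\Gamma$. Define the expression

$$S(z,\theta)=\max\Big\{0,\ \max_r\ r\min\big\{1,\ 4-12|\theta-r|,\ 1-|z-z^r|_\infty/\varepsilon\big\}\Big\}.$$

It has two properties:

- if $S(z,\theta)>0$, then $|\theta-r|<1/3$ and $|z-z^r|_\infty<\varepsilon$ for some $r$;
- if $|\theta-r|\le1/4$, then $S(z^r,\theta)=r$.

Choose a continuous $G:[0,1]^{d_1}\times[-1,R+2]\to[0,1]^{d_2}$ that equals $\varphi(z)$ for $\theta\le1/3$ and equals $\pi^r$ for $|\theta-r|\le1/3$. Let $\tilde G$ be a vector of expressions within $\varepsilon$ of $G$. Build a network with four parts:

1. Input nodes, with caps $z_1,\dots,z_{d_1}$ and no incoming arcs.
2. A selector node, whose value we call $\theta$, with cap $R+1$.
3. An acyclic part that computes $-S(z,\theta)$ at a node $k$ with cap $0$. The selector's equation is $\theta=\min\{R+1,-y_k\}$.
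4. An acyclic part that ends in $d_2$ output nodes with cap $0$, whose values are $\min\{0,-2\tilde G_j(z,\theta)\}$.

Choose the remaining caps so that they do not bind for $\theta\in[-1,R+2]$. Insert pairs of negations, if needed, so that every cycle has length above two.

Use the layout of section C.4. The vector $z$ enters the market only through the qualities of the guards of the input nodes. Number those guards first, followed by the guards of the output nodes. We let $u\to0$ with the network fixed; all errors below are uniform in $z$.

Take any equilibrium. The caps of the selector and of node $k$ give $\theta\in[-1,R+2]$. Lemma 4.1 then gives $\theta=S(z,\theta)+o(1)$. It also shows that the output guards charge $(\tilde G_j)_++o(1)$, which is within $\varepsilon+o(1)$ of $G_j(z,\theta)$.

If $S=0$, then $G=\varphi(z)$. If $S>0$, then $G=\pi^r$ for some $r$ with $|z-z^r|_\infty<\varepsilon$. In both cases, the equilibrium point is within $\varepsilon+o(1)$ of $\Gamma$.

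Conversely, take $z=z^r$ and restrict $\theta$ to $[r-1/4,r+1/4]$. The right side of the selector's equation is then $r+o(1)$. Section C.2 gives an equilibrium whose selected prices are within $\varepsilon+o(1)$ of $\pi^r$.

The Hausdorff distance in the sup norm is therefore at most $3\varepsilon$ for small $u$. As $\varepsilon$ was arbitrary, the theorem follows. ∎

### C.6 Proof of Theorem 4.3

Deligkas, Fearnley, Hollender and Melissourgos (2022) prove that the following problem, Pure-Circuit, is PPAD-complete. We are given variables and gates. Each gate involves three distinct variables, and each variable is an output of exactly one gate. We must assign each variable a value in $\{0,1,\bot\}$ so that all gates are satisfied:

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

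Create a node for each variable. For a NOR gate with inputs $i,j$ and output $k$, add two new nodes $e,e'$ and the equations

$$y_e=\min\{0,-y_i,-y_j\},\qquad y_{e'}=\min\{1,-y_e\},\qquad y_k=\min\{1,\,2-3y_{e'}\}.$$

For a PURIFY gate with input $i$ and outputs $j,k$, add one new node $e$ and the equations

$$y_e=\min\{0,-y_i\},\qquad y_j=\min\{1,\,-1-4y_e\},\qquad y_k=\min\{1,\,-2-4y_e\}.$$

Suppose all equations hold to within $0.01$. Read values at most $1/4$ as $0$, values at least $3/4$ as $1$, and all others as $\bot$.

At a NOR gate, two inputs at most $1/4$ give $y_k\ge0.99$, and one input at least $3/4$ gives $y_k<0$.

At a PURIFY gate, $y_j\le0.05$ if $y_i\le1/4$, and $y_j\ge0.95$ if $y_i\ge1/2$. Likewise, $y_k\le0.05$ if $y_i\le1/2$, and $y_k\ge0.95$ if $y_i\ge3/4$. All gates are therefore satisfied.

Use the layout of section C.4, so that $L$ is polynomial in $n$. Let $1/u$ be a sufficiently large fixed power of $n$. By Lemma 4.1, any prices within $1/\alpha=\nu$ of best responses solve the network to within $0.01$.

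It remains to check that the market can be written down in polynomial time. All its parameters are explicit rationals except the $M_i$. These are needed only to within $1$, which requires $P_i$ and $\kappa_{ik}$ to inverse polynomial accuracy. Those are normal integrals over polyhedra in dimensions three and two, and Riemann sums compute them to that accuracy in polynomial time. ∎
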